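# Width-Independent Capacity Near Initialization: How Much Independence Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

How random must an initialization be if the networks within a fixed distance of it are to have a capacity that does not grow with the width $H$? For linear networks, the bound of Nagarajan and Kolter needs only $O(\log H)$-wise independent Gaussian weights. We show that for ReLU networks of any fixed depth at least three, the threshold is of order $H$.

For any fixed radius and any $t=o(H)$, we construct an initialization in which any $t$ weights from each layer have exactly their joint Xavier distribution. Yet, with high probability, the networks within that radius shatter $\Omega(\log(H/t))$ fixed orthonormal inputs with constant margin. A variant shatters $(H/t)^{\Omega(1)}$ inputs with inverse polylogarithmic margin. Conversely, suppose each layer is $\Omega(H)$-wise independent given the earlier layers. Then, for bounded data of dimension at most $H$ fixed in advance, the Rademacher complexity tends to zero in probability as the sample grows, uniformly over large widths. The converse does not give a rate.

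## 1 Introduction

Nagarajan and Kolter (2019) observed that the distance SGD travels from a Xavier initialization hardly grows with the width. They proved that the *linear* networks within a fixed distance of such an initialization have width-independent Rademacher complexity, and asked whether this extends to ReLU networks. Their proof uses a single property of the initialization: its matrices have bounded spectral norms.

Later bounds have also treated the initialization through its norms. With one hidden layer, spectral norms suffice up to logarithmic factors (Daniely and Granot, 2024; see also Lei and Xie, 2026). For deeper networks, known bounds measure distance in a stronger norm (Bartlett et al., 2017), need smooth activations (Daniely and Granot, 2019), or are centered at the origin (Golowich et al., 2018; Shamir, 2026). The closest lower bounds are those of Daniely and Granot (2024) and Magen and Shamir (2023). Both use a specially designed Lipschitz map that does not act coordinatewise, and the latter also uses a specially designed initial matrix. Neither says what happens to an ordinary ReLU network whose initial weights look Gaussian.

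We ask how much of the randomness of Xavier initialization a ReLU bound has to use, and we measure this by the order of independence (Section 3). Our main result is that $o(H)$-wise independence does not suffice for any width-independent bound that vanishes with the sample size (Section 4). We then show that this range is exactly right, since $\Omega(H)$-wise independence does suffice (Section 5).

## 2 Notations

We consider networks with $d$ layers, hidden width $H$, input dimension $n\le H$ and one output:
$$f(x)=W_d\,\phi(\cdots\phi(W_1x+b_1)\cdots)+b_d,\qquad \phi(u)=\max(u,0).$$
The initial weights are $\mathcal Z=(Z_1,\dots,Z_d)$ and the initial biases are zero. In *Xavier initialization*, all initial weights are independent $\mathcal N(0,1/H)$ variables.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms, and $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$. The *ball of radius $r$* consists of the networks with $\sum_k(\|W_k-Z_k\|_F^2+\|b_k\|^2)\le r^2$. For inputs $X=(x_1,\dots,x_m)$ of norm at most $1$, its Rademacher complexity is
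$$\mathcal R(\mathcal Z,X)=\frac1m\,\mathbb E_{\xi}\sup_{f}\sum_{i=1}^m\xi_if(x_i),$$
where $\xi$ is uniform on $\{\pm1\}^m$ and $f$ ranges over the ball.

The ball *shatters $X$ with margin $\gamma$* if, for every $y\in\{\pm1\}^m$, it contains a network with $y_if(x_i)\ge\gamma$ for all $i$. This implies $\mathcal R(\mathcal Z,X)\ge\gamma$. The standard basis vectors are $e_1,\dots,e_n$.

## 3 Problem Formulation

The following initializations agree with Xavier initialization on every small set of weights.

**Definition 3.1.** A random initialization is **$t$-wise Xavier** if, for every $k$ and conditionally on $Z_1,\dots,Z_{k-1}$, any $t$ or fewer entries of $Z_k$ are independent $\mathcal N(0,1/H)$ variables.

If we select $t$ weights from each layer, their joint law is then exactly the Xavier law. In particular, every polynomial of degree at most $t$ in the weights has its Xavier expectation. A small value of $t$ already controls the spectral norms.

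**Proposition 3.2.** *There is an absolute constant $C_0$ such that, if $H\ge2$ and $t\ge2\lceil\log H\rceil$, every $t$-wise Xavier initialization satisfies $\max_k\|Z_k\|_2\le C_0$ with probability at least $1-d/H^2$.*

On this event, the argument of Nagarajan and Kolter (2019, Theorem 5.1) gives $\mathcal R=O_{d,r}(1/\sqrt m)$ for linear activations. Our goal is to find how large $t$ must be for the complexity of ReLU networks to tend to zero with $m$, at any rate that is independent of $H$.

## 4 Complexity of ReLU networks near an $o(H)$-wise independent initialization

Does logarithmic independence, or even $H^{0.99}$-wise independence, suffice for ReLU networks? With two or more hidden layers it does not.

**Theorem 4.1.** *Fix $d\ge3$ and $r>0$. There are $c,C>0$, depending only on $d$ and $r$, with the following property. Let $t\ge1$ and $2\le m\le n\le H$, and suppose that either*

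*(a) $H\ge C^m\,t$ and $\gamma=c$, or*

*(b) $H\ge m^C\,t$ and $\gamma=c/\log^4m$.*

*Then there is a $t$-wise Xavier initialization for which, with probability at least $0.99$, we have $\max_k\|Z_k\|_2\le C_0$ and the ball of radius $r$ shatters $e_1,\dots,e_m$ with margin $\gamma$.*

The inputs are fixed before the initialization is drawn, and the radius can be any positive constant. The layers other than $Z_2$ have exactly their joint Xavier law, while $Z_2$ is correlated with $Z_1$. The $2^m$ shattering networks differ only in their first-layer biases.

Part (a) rules out every vanishing width-independent bound when $t=o(H)$. Part (b) shows that logarithmic factors in $H$ do not help: for $t=H^{0.99}$, the complexity is still $\Omega(1/\log^4H)$ at a sample size $m=H^{\Omega(1)}$. Around the very same weights, linear networks have complexity $O(1/\sqrt m)$.

The theorem also limits what can be proved for true Xavier initialization by computing moments.

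**Corollary 4.2.** *In the setting of Theorem 4.1, let $X=(e_1,\dots,e_m)$ and $s\ge1$. Let $U$ be a polynomial of degree at most $t$ in the initial weights with $\mathcal R(\mathcal Z,X)^s\le U(\mathcal Z)$ for all $\mathcal Z$. Then, under fully independent Xavier initialization, $(\mathbb E\,U)^{1/s}\ge0.99\gamma$.*

Bounds that are polynomial in the spectral norms can be put in this form with degree $O(\log H)$, using traces of powers of $Z_kZ_k^\top$. The corollary says that replacing these traces with any other polynomial of degree $o(H)$ will not extend the linear bound.

**On the construction.** The first layer combines the index $i$ of the input with the label vector $y$, which is stored in the perturbation. This division of roles comes from Magen and Shamir (2023), who then read off $y_i$ with an arbitrary Lipschitz function. We must read it off with a ReLU layer that looks Gaussian.

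We store $y$ in the biases as a word of a smooth locally decodable code (Katz and Trevisan, 2000), multiplied by secret signs. Such codes were connected to failures of uniform convergence by Briët et al. (2017). Some rows of $Z_2$ are then tilted so that, on input $e_i$, they add up a few code symbols whose product is $y_i$.

This tilt would show in the covariance of the rows, so we cancel it with other rows whose variance is deliberately too small. This follows the spirit of moment matching along hidden directions (Diakonikolas et al., 2017) and of quiet planting (Bandeira et al., 2020).

Finally, we correct the distribution to be *exactly* $t$-wise independent. We use the duality argument of O'Donnell and Zhao (2018), whose general bound loses a factor $e^t$. The moment estimate in Lemma B.1 removes this loss for our distribution and lets $t$ reach order $H$.

## 5 Why the lower bound stops at independence of order $H$

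A hidden layer has $H^2$ weights, so one might hope to push Theorem 4.1 to much larger $t$. The next result shows that this is impossible.

**Theorem 5.1.** *Fix $d\ge2$ and $r,\alpha,\varepsilon>0$. There are $m_0$ and $H_0$ such that the following holds whenever $m\ge m_0$, $H\ge H_0$, $n\le H$ and $t\ge\alpha H$. For every $t$-wise Xavier initialization and all fixed inputs $x_1,\dots,x_m$ of norm at most $1$, we have $\mathcal R(\mathcal Z,X)\le\varepsilon$ with probability at least $1-\varepsilon$.*

The reason is that, at any fixed accuracy, the networks in the ball produce only $e^{O(H)}$ different hidden representations of a sample. Moments of order $H$ are enough for a union bound of this size.

The two theorems determine the threshold. Given a function $t(H)$, let $\mathcal R_t(m)$ be the limit superior, as $H\to\infty$, of the supremum of the median of $\mathcal R(\mathcal Z,X)$. The supremum is over $n\le H$, all $t(H)$-wise Xavier initializations, and all fixed samples of size $m$ in the unit ball.

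**Corollary 5.2.** *Fix $d\ge3$ and $r>0$. If $\liminf_H t(H)/H>0$, then $\mathcal R_t(m)\to0$ as $m\to\infty$. Otherwise $\mathcal R_t(m)\ge c(d,r)>0$ for every $m\ge2$.*

## 6 Conclusion

Whether distance from initialization controls the capacity of a deep ReLU network depends on correlations among order $H$ of the initial weights. For linear networks, order $\log H$ is enough. Our results concern the whole ball, and they do not say which of its networks SGD finds.

Several questions remain. Does $\Omega(H)$-wise independence give the rate $\tilde O(1/\sqrt m)$? What is the best exponent in Theorem 4.1(b)? Finally, our initialization comes from a duality argument, and we prove nothing about efficient tests. Can a polynomial-time algorithm, given the initial weights and the inputs, certify a width-independent bound for most Xavier initializations?

## A Useful Lemmas

We collect the known results that the proofs use. Densities on a cube $\{\pm1\}^N$ are taken with respect to the uniform measure, and $\widehat\psi(S)=\mathbb E[\psi(z)\prod_{j\in S}z_j]$.

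**Theorem A.1** (O'Donnell, 2014, Theorem 9.22). *A polynomial $p$ of degree at most $t$ on the cube satisfies $\|p\|_{L^2}\le e^t\|p\|_{L^1}$.*

**Theorem A.2** (Finner, 1992). *Let $v^1,\dots,v^s$ be independent, and let $G_\omega$ be a function of $(v^i)_{i\in I_\omega}$. If every $i$ lies in at most $k$ of the sets $I_\omega$, then $\mathbb E\prod_\omega|G_\omega|\le\prod_\omega\|G_\omega\|_{L^k}$.*

**Theorem A.3** (see Vershynin, 2018, Chapters 2, 4 and 6). *The following hold with absolute constants.*

1. *(Hoeffding) An average of $H$ independent variables of sub-Gaussian norm at most $K$ is more than $u$ from its mean with probability at most $2e^{-cHu^2/K^2}$.*
2. *(Bernstein) A sum of $H$ independent centered variables of sub-exponential norm at most $K$ has $L^s$ norm at most $CK(\sqrt{sH}+s)$ for $s\ge1$.*
3. *(Hanson–Wright) For a standard Gaussian vector $g$ and $s\ge1$, $\|g^\top Mg-\operatorname{tr}M\|_{L^s}\le C(\sqrt s\|M\|_F+s\|M\|_2)$.*
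4. *A matrix $G$ with at most $H$ rows and columns and independent $\mathcal N(0,1/H)$ entries satisfies $\mathbb E\|G\|_2^{2s}\le C^{2s}$ for $1\le s\le H$.*

For even $q$, an **$(m,\ell,q)$-code** assigns a word $c^y\in\{\pm1\}^\ell$ to each $y\in\{\pm1\}^m$, and a random $q$-element set $Q_i\subseteq[\ell]$ to each $i\in[m]$. We require that $\prod_{p\in Q_i}c^y(p)=y_i$ always holds, and that $\Pr[p\in Q_i]\le2q/\ell$ for every position $p$. The Hadamard and Reed–Muller codes give the following.

**Lemma A.4.** *For every $m\ge2$ there is an $(m,2^m,2)$-code, and an $(m,\ell,q)$-code with $\ell=m^{O(1)}$ and $q=O(\log^2m)$.*

*Proof.* For the first code, the positions are subsets $p\subseteq[m]$ and $c^y(p)=\prod_{i\in p}y_i$. Take $Q_i=\{p,\,p\triangle\{i\}\}$ with $p$ uniform.

For the second, let $\nu\ge2$ be the least integer with $\nu^\nu\ge m$, and let $q$ be a power of two with $\nu^2\le q<2\nu^2$. Choose $G\subseteq\mathbb F_q$ of size $\nu$ and distinct points $p_1,\dots,p_m\in G^\nu$. Interpolate a polynomial $P_y$, of degree less than $\nu$ in each variable, with $P_y(p_i)=0$ if $y_i=1$ and $P_y(p_i)=1$ otherwise. Its total degree is at most $q-2$, so it sums to zero on every line.

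Fix an $\mathbb F_2$-linear map $\lambda:\mathbb F_q\to\mathbb F_2$ with $\lambda(1)=1$. Put $c^y(p)=(-1)^{\lambda(P_y(p))}$ for $p\in\mathbb F_q^\nu$, and append $q^\nu$ positions with value $1$, so that $\ell=2q^\nu$. Let $Q_i$ consist of the other $q-1$ points of a uniform line through $p_i$ and one uniform appended position. Then the product over $Q_i$ is $y_i$, and $\Pr[p\in Q_i]\le(q-1)/(q^\nu-1)\le2q/\ell$. The bounds on $\ell$ and $q$ follow from $\nu\log\nu=O(\log m)$. ∎

## B Proofs

### B.1 Proofs from Section 3

*Proof of Proposition 3.2.* Let $s=\lceil\log H\rceil$. The polynomial $\operatorname{tr}(Z_kZ_k^\top)^s$ has degree at most $t$ and bounds $\|Z_k\|_2^{2s}$. By Theorem A.3, its expectation is at most $HC^{2s}\le(eC)^{2s}$. Markov's inequality gives $\Pr[\|Z_k\|_2>e^2C]\le e^{-2s}\le H^{-2}$. Now take a union bound over the layers. ∎

### B.2 Proofs from Section 4

We first show that secret column signs can hide a row distribution inside a $t$-wise independent matrix. In this lemma $C$ denotes absolute constants, and $\circ$ is the entrywise product.

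**Lemma B.1.** *Let $K\ge1$ and $\theta=K/\sqrt H$. Let $\psi$ be a density on $\{\pm1\}^H$ with $\psi(-z)=\psi(z)$ and*
$$|\widehat\psi(S)|\le\theta^{\max(|S|,3)}\qquad\text{for all }S\ne\emptyset.\tag{1}$$
*On $H\times H$ sign matrices with rows $z_\omega$, define the density $L(z)=\mathbb E_v\prod_{\omega=1}^H\psi(v\circ z_\omega)$, where $v$ is uniform on $\{\pm1\}^H$. There is an absolute constant $C_1$ such that, if $\eta:=C_1(K^8t/H)^{1/8}\le1$, then there is a density $\mu\ge L/(1+\eta)$ under which any $t$ entries are independent uniform signs.*

*Proof.* Write $L_k$ and $\psi_k$ for the homogeneous parts of degree $k$, which vanish for odd $k$. The main claim is that for even $k,s\ge2$, with $D=ks$ and $\beta=CK^8D/H\le1$,
$$\|L_k\|_{L^s}\le(2e\beta^{1/8})^k.\tag{2}$$

**Step 1: expanding the moment.** With independent copies $v^1,\dots,v^s$ of $v$,
$$\mathbb E L_k^s=\sum_{(k_{i\omega})}\mathbb E_{v^1,\dots,v^s}\prod_{\omega=1}^H\mathbb E_{z_\omega}\prod_{i=1}^s\psi_{k_{i\omega}}(v^i\circ z_\omega).\tag{3}$$
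The sum is over arrays of nonnegative even integers with $\sum_\omega k_{i\omega}=k$ for every $i$. For a row $\omega$, define
$$I=\{i:k_{i\omega}>0\},\qquad w=\tfrac12\sum_ik_{i\omega},\qquad w'=\#\{i:k_{i\omega}=2\}.$$
Call the row active if $I\neq\emptyset$. A row with $|I|=1$ makes the term vanish. In the remaining terms, every active row satisfies
$$|I|\le w,\qquad 4\le2|I|\le w+w'.\tag{4}$$

**Step 2: bounding one term.** Expand the factor of an active row in the Fourier basis. The surviving terms correspond to families of sets $(S_i)_{i\in I}$, with $|S_i|=k_{i\omega}$, that cover each column an even number of times. Such a family contributes the monomial $\prod_i\prod_{j\in S_i}v^i_j$. By (1), its coefficient is at most $\theta^{2w+w'}$ in absolute value.

For each column $j$, pair up the indices $i$ with $j\in S_i$ by a fixed rule. This produces a set of $w$ distinct triples $(i,i',j)$, and this set determines the family. The corresponding product of the terms $v^i_jv^{i'}_j$ has coefficient $1$ in the multinomial expansion of $Y_I^w/w!$, where
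$$Y_I=\sum_{i<i'\in I}\langle v^i,v^{i'}\rangle=\frac12\sum_{j=1}^H\Big[\Big(\sum_{i\in I}v_j^i\Big)^2-|I|\Big].$$
All coefficients in that expansion are nonnegative, and every monomial in the signs has nonnegative expectation. Hence a term of (3) is at most
$$\mathbb E\prod_{\text{active rows}}\theta^{2w+w'}\frac{Y_I^w}{w!}\le\prod_{\text{active rows}}\theta^{2w+w'}\frac{\|Y_I\|_{L^{kw}}^w}{w!}.$$
The inequality is Theorem A.2, since each $i$ belongs to at most $k$ of the sets $I$.

Bernstein's inequality gives $\|Y_I\|_{L^{kw}}\le C|I|(\sqrt{kwH}+kw)$. Using $w!\ge(w/e)^w$, $|I|\le w$ and $k|I|\le D\le H$, the factor of a row is at most
$$\theta^{w'}\Big[CK^2\Big(|I|\sqrt{\tfrac{k}{wH}}+\tfrac{k|I|}H\Big)\Big]^w\le\theta^{w'}\Big(\frac{CK^4k|I|}{H}\Big)^{w/2}.\tag{5}$$

**Step 3: summing the terms.** Fix a row and its value of $w$. The ordered list of its nonzero degrees has at most $2^w$ possibilities, and it determines $|I|$ and $w'$. By (4), the number of choices for $I$ is then at most
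$$(es/|I|)^{|I|}\le e^w(s/|I|)^{w/2}s^{w'/2}.$$
Multiplying this by (5) gives at most
$$\Big(\frac{CK^4D}H\Big)^{(w+w')/2}\le\Big(\frac DH\,\beta\Big)^{(w+w')/4}\le\frac DH\,\beta^{w/4},$$
where the last step uses $w+w'\ge4$.

The values of $w$ over the active rows sum to $D/2$, so they have at most $2^{D/2}$ possibilities. Summing over the number $R$ of active rows,
$$\mathbb EL_k^s\le\sum_R\binom HR\Big(\frac DH\Big)^R2^D\beta^{D/8}\le(2e)^D\beta^{D/8}.$$
This proves (2).

**Step 4: duality.** Let $p\ge0$ have degree at most $t$ and mean $1$. For $1\le k\le t$, take $s=2\lceil t/k\rceil$, so that $2t\le ks\le4t$. Interpolating between $L^1$ and $L^2$ and using Theorem A.1,
$$\|p\|_{L^{s/(s-1)}}\le\|p\|_{L^2}^{2/s}\le e^k.$$
For $C_1$ large enough, Hölder's inequality and (2) give
$$\mathbb E[pL]=1+\sum_{k=1}^t\mathbb E[pL_k]\le1+\sum_{k\ge1}(\eta/2)^k\le1+\eta.$$

So $1-L/(1+\eta)$ has nonnegative inner product with every nonnegative polynomial of degree at most $t$. By Farkas' lemma, some function $\mu'\ge0$ has the same Fourier coefficients as $1-L/(1+\eta)$ up to degree $t$. Then $\mu=L/(1+\eta)+\mu'$ has mean $1$ and no Fourier coefficients of degrees $1,\dots,t$, as required. ∎

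Theorem 4.1 follows by applying the next proposition to the two codes of Lemma A.4.

**Proposition B.2.** *Fix $d\ge3$ and $r>0$. There are $c,C>0$ such that, if an $(m,\ell,q)$-code exists, $2\le m\le n\le H$ and $H\ge(m\ell)^Ct$, then the conclusion of Theorem 4.1 holds with $\gamma=c/q^2$.*

*Proof.* Let $\kappa=m\ell$ and $\rho=\min(r,1)/(2d)$. We may assume $t\ge2\lceil\log H\rceil$, because raising $t$ to this value at most halves the exponent $C$.

Call a quantity *negligible* if its absolute value is at most $\kappa^{C'}/\sqrt H$, where $C'$ depends only on $d$ and $r$. We choose $C$ last, so negligible quantities are smaller than any fixed power of $1/\kappa$ that we need. "With high probability" means with failure probability at most $10^{-3}$, and we use this fewer than ten times.

**Step 1: the first layer.** Draw $Z_1$ by Xavier initialization and put $g_{ji}=\sqrt H(Z_1)_{ji}$. Give each first-layer unit $j$ an independent uniform position $p_j\in[\ell]$ and an independent uniform sign $v_j$. Define $F_j\in\mathbb R^{[m]\times[\ell]}=\mathbb R^\kappa$ by
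$$F_j(i,p)=\sqrt\ell\,\operatorname{sign}(g_{ji})\,\mathbf 1[p_j=p].$$
Then $\mathbb EF_jF_j^\top=I$ and $\|F_j\|_1\le\kappa$.

For the label vector $y$, use the biases $(b_1)_j=\rho v_jc^y(p_j)/\sqrt H$, which have norm $\rho$. On input $e_i$, unit $j$ outputs $h_j^{iy}/\sqrt H$, where
$$h_j^{iy}=\phi\big(g_{ji}+\rho v_jc^y(p_j)\big).$$
We have $\phi(g+\rho)-\phi(g-\rho)=\rho+\operatorname{sign}(g)\min(|g|,\rho)$. Averaging first over $v_j$ therefore gives
$$\mathbb E\big[v_jh_j^{iy}F_j(i',p)\big]=\frac{\chi\,c^y(p)}{\sqrt\ell}\,\mathbf 1[i'=i],\qquad\chi=\tfrac12\mathbb E\min(|g|,\rho),\tag{6}$$
where $g$ is standard Gaussian. With high probability, the following two events hold.

- **(E1)** All entries of $H^{-1}\sum_jF_jF_j^\top-I$ are negligible.
- **(E2)** For all $i$ and $y$, the entries of $H^{-1}\sum_jv_jh_j^{iy}F_j$ differ negligibly from (6), and $H^{-1}\sum_j(h_j^{iy})^2\le9$.

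The last bound holds whenever $\|Z_1e_i\|\le2$ for all $i$. The others follow from Hoeffding's inequality and a union bound over $e^{O(\kappa)}$ averages, whose summands have sub-Gaussian norm $O(\kappa)$.

**Step 2: a density for the rows of the second layer.** Fix $(F_j)$ satisfying (E1). For $a\in\mathbb R^\kappa$, put
$$\psi_a(z)=\prod_{j=1}^H\big(1+z_j\langle a,F_j\rangle/\sqrt H\big).$$
All vectors $a$ used below have norm $\kappa^{O(1)}$. So $\psi_a$ is the density of independent signs with means $\langle a,F_j\rangle/\sqrt H$.

Let $A=16/(\chi\,\mathbb E|g|)$. A *decoding vector* is the random vector
$$a(i,p)=A\sqrt\ell\,\epsilon_i\,\mathbf 1[p\in Q_i],$$
where the sets $Q_i$ come from the code and the $\epsilon_i$ are independent uniform signs. Its covariance $\Sigma$ satisfies $\Sigma\preceq2A^2q^2I$. Indeed, by Cauchy–Schwarz and the bound on $\Pr[p\in Q_i]$,
$$\mathbb E\langle a,u\rangle^2=A^2\ell\sum_i\mathbb E\Big(\sum_{p\in Q_i}u(i,p)\Big)^2\le2A^2q^2\|u\|^2.$$

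Set $\sigma^2=1/(1+\sqrt e)$ and $\tau=c_1/q^2$, where $c_1=c_1(d,r)>0$ is small enough that
$$4\tau A^2q^2\le\sigma^2,\qquad2\tau(16q)^2\le\rho^2.\tag{7}$$
The matrix $(\sigma^2I-2\tau\Sigma)/(1-2\tau)$ then has eigenvalues in $[0,1]$. A *filler vector* is $\pm\sqrt{\kappa\lambda}\,u$, where the sign is uniform, $u$ is uniform in an orthonormal eigenbasis of this matrix, and $\lambda$ is its eigenvalue.

Let $a$ be a decoding vector with probability $2\tau$ and a filler vector otherwise. Then $a$ is symmetric and $\mathbb Eaa^\top=\sigma^2I$. The density $\psi^+=\mathbb E_a\psi_a$ is even and satisfies
$$|\widehat{\psi^+}(S)|\le\big(\kappa^{O(1)}/\sqrt H\big)^{|S|},\qquad\widehat{\psi^+}(\{j,j'\})=\sigma^2\langle F_j,F_{j'}\rangle/H.$$

To cancel these degree-two coefficients, we use a second even density,
$$\psi^-(z)\ \propto\ \prod_{(i,p)}\Big(1+\cos\Big(H^{-1/2}\sum_jz_jF_j(i,p)\Big)\Big).$$
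Put $\theta_j(u)=\langle u,F_j\rangle/\sqrt H$. Writing the cosines as complex exponentials turns the right-hand side into
$$\sum_{u\in\{0,\pm1\}^\kappa}\Big[2^{-\|u\|^2}\prod_j\cos\theta_j(u)\Big]\prod_j\big(1+\mathrm i\,z_j\tan\theta_j(u)\big).$$
Since $|\theta_j(u)|\le\kappa/\sqrt H$, the bracketed weights are positive. Their sum is the normalizing constant of $\psi^-$. If $u$ is drawn proportionally to them, then
$$\widehat{\psi^-}(S)=\mathbb E_u\prod_{j\in S}\mathrm i\tan\theta_j(u),\qquad\text{so}\qquad|\widehat{\psi^-}(S)|\le(2\kappa/\sqrt H)^{|S|}.$$

By (E1), $\sum_j\log\cos\theta_j(u)$ differs negligibly from $-\|u\|^2/2$, uniformly in $u$. So the law of $u$ is within negligible total variation distance of a product law. In that law, each coordinate takes the values $0,1,-1$ with weights $1,\frac12e^{-1/2},\frac12e^{-1/2}$, and so has variance $\sigma^2$. It follows that
$$\widehat{\psi^-}(\{j,j'\})=-\sigma^2\langle F_j,F_{j'}\rangle/H+O\big(\kappa^{O(1)}H^{-3/2}\big).$$
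Hence $\psi=(\psi^++\psi^-)/2$ satisfies (1) with $K=\kappa^{O(1)}$. For large $C$, Lemma B.1 applies with $\eta\le10^{-3}$.

**Step 3: the initialization.** Suppose (E1) holds. With probability $1/(1+\eta)$, draw independent rows $z_\omega$ from $\psi$ and let $(Z_2)_{\omega j}$ have sign $v_jz_{\omega j}$. We call this the *planted case*. Otherwise, draw the signs from the density proportional to $\mu-L/(1+\eta)$. If (E1) fails, use independent uniform signs.

In all cases, let $|(Z_2)_{\omega j}|=|g'_{\omega j}|/\sqrt H$ for fresh independent standard Gaussians $g'_{\omega j}$. Draw $Z_3,\dots,Z_d$ independently by Xavier initialization.

The vector $v$ is independent of $Z_1$ and $(p_j)$. Given these, the sign matrix therefore has density $\mu$ when (E1) holds, and is uniform otherwise. So the initialization is $t$-wise Xavier, and Proposition 3.2 bounds its spectral norms with high probability.

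**Step 4: decoding the labels.** Work in the planted case, and condition on $Z_1$, $(p_j)$ and $v$ satisfying (E1) and (E2). The rows of $Z_2$ are now independent. Each is, with probability $\tau$, a *decoding row*: one drawn from $\psi_a$ for a decoding vector $a$. Before its bias is added, unit $\omega$ of the second layer receives $V_\omega^{iy}/\sqrt H$, where
$$V_\omega^{iy}=H^{-1/2}\sum_jv_jz_{\omega j}|g'_{\omega j}|h_j^{iy}.$$
Given the decoding vector $a$, the summands are independent. By (E2), their sum has variance at most $9$, and after centering it has sub-Gaussian norm $O(1)$. Its mean is
$$\mathbb E|g|\cdot\Big\langle a,\frac1H\sum_jv_jh_j^{iy}F_j\Big\rangle=16\,\epsilon_i\sum_{p\in Q_i}c^y(p)+\text{negligible}.$$

Let $\Lambda$ interpolate the values $\Lambda(q-2s)=(-1)^s$ linearly for $s=0,\dots,q$, and let it equal $1$ outside $[-q,q]$. It is $1$-Lipschitz, and
$$\Lambda(x)=1+\sum_{s=0}^q\lambda_s\,\phi(x-q+2s)\qquad\text{with }|\lambda_s|\le2.$$
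It maps a sum of $q$ signs to their product. Since $q$ is even, $\Lambda(\epsilon_i\sum_{p\in Q_i}c^y(p))=y_i$. For a decoding row we obtain
$$\big|\mathbb E\,\Lambda(V_\omega^{iy}/16)-y_i\big|\le3/16+\text{negligible}\le1/4.\tag{8}$$

Give each decoding row an independent uniform index $s_\omega\in\{0,\dots,q\}$, and set
$$(b_2)_\omega=-\frac{16(q-2s_\omega)}{\sqrt H},\qquad o_\omega=\frac{\rho\lambda_{s_\omega}}{\sqrt{8\tau H}}.$$
Set both to zero on the other rows. With high probability there are at most $2\tau H$ decoding rows. Then $\|o\|\le\rho$, and $\|b_2\|\le\rho$ by (7).

Let $\gamma_0=4\rho\sqrt{2\tau}/(q+1)$, so that $\gamma_0=\Omega(1/q^2)$ and $3\gamma_0\le\rho$. The inner product of $o$ with the output of the second layer is
$$\gamma_0\cdot\frac1H\sum_\omega\mathbf 1[\omega\text{ is decoding}]\,\frac{q+1}\tau\,\lambda_{s_\omega}\,\phi\big(V_\omega^{iy}/16-q+2s_\omega\big).$$
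The summands are independent and have sub-Gaussian norm $\kappa^{O(1)}$. By (8), their mean is within $1/4$ of $y_i-1$. By Hoeffding's inequality, with high probability the inner product is within $3\gamma_0/8$ of $\gamma_0(y_i-1)$ for all $m2^m$ pairs $(i,y)$.

**Step 5: the remaining layers.** Add $o$ to the first row of $Z_3$ and give that unit the bias $3\gamma_0$. For $4\le k\le d$, add $\rho$ to the $(1,1)$ entry of $Z_k$. Finally, subtract $2\rho^{d-3}\gamma_0$ from the output bias. We have made at most $d+2$ changes, each of norm at most $\rho$, so the network lies in the ball.

Ignore for a moment the contributions of the first rows of $Z_3,\dots,Z_d$. The first unit of layer three then receives a positive value within $3\gamma_0/8$ of $\gamma_0(2+y_i)$, and each later layer multiplies this value by $\rho$.

Given the earlier layers, each ignored contribution is a centered Gaussian. Its variance is $O(1/H)$ when the earlier spectral norms are at most $C_0$. With high probability, these contributions are therefore negligible for all $(i,y)$ simultaneously. Hence $y_if(e_i)\ge\rho^{d-3}\gamma_0/2$ for all $i$ and $y$. ∎

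*Proof of Corollary 4.2.* Since $\mathcal R\ge0$, the polynomial $U$ is nonnegative. Under the initialization of Theorem 4.1, it is at least $\gamma^s$ with probability at least $0.99$. Its expectation under that initialization equals its Xavier expectation. ∎

### B.3 Proofs from Section 5

Assume $\alpha\le1$, and enlarge the ball by requiring only $\|W_k-Z_k\|_F\le r$ and $\|b_k\|\le r$ for each $k$. When the initial matrices involved have spectral norms at most $C_0$, all inputs, activation vectors and outputs have norm at most some $B=B(d,r)$. Constants in $O(\cdot)$ depend only on $d$ and $r$.

For a tuple of vectors $h=(h_1,\dots,h_N)$, write $\|h\|_N^2=\operatorname{avg}_i\|h_i\|^2$ and $\tilde h_i=(h_i,\|h_i\|^2)$. Call $h$ **$\delta$-flat** if there is a vector $a$ with
$$\Big\|\sum_{i\in A}(\tilde h_i-a)\Big\|\le\delta N\qquad\text{for all }A\subseteq[N].$$
At the cost of doubling $\delta$, we may take $a=\operatorname{avg}_i\tilde h_i$. Among tuples of norm $O(1)$, moving a distance $\delta'$ in $\|\cdot\|_N$ changes the flatness parameter by $O(\delta')$.

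We will split the data into flat tuples and show that every network in the ball keeps them flat. The first lemma handles one layer and one tuple.

**Lemma B.3.** *For all $\varepsilon,M>0$ there is $\delta>0$, depending also on $d,r,\alpha$, such that the following holds for every $N$ and all large $H$. Let $h$ be a fixed $\delta$-flat tuple with $\|h_i\|\le B$. Let $Z$ have $H$ rows and $t$-wise independent $\mathcal N(0,1/H)$ entries, where $t\ge\alpha H$. Then, with probability at least $1-2^{N+1}e^{-MH}$, either $\|Z\|_2>C_0$ or every tuple*
$$\big(\phi((Z+\Delta)h_i+b)\big)_{i\le N}\qquad\text{with }\|\Delta\|_F,\|b\|\le r$$
*is $\varepsilon$-flat.*

*Proof.* Put $\bar h=\operatorname{avg}_ih_i$, $c_i=h_i-\bar h$ and $\sigma^2=\operatorname{avg}_i\|c_i\|^2\le B^2$. Splitting the indices by sign shows that, for every $\theta$,
$$\operatorname{avg}_i|\langle\theta,\tilde h_i-\operatorname{avg}\tilde h\rangle|\le4\delta\|\theta\|.$$
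Apply this with $\theta=(-2\bar h,1)$, and with $\theta=(w,0)$ where $w$ is some $c_{i'}$ or a row of $\Delta$. Since $\|c_i\|\le2B$, we obtain
$$\operatorname{avg}_i\big|\|c_i\|^2-\sigma^2\big|,\qquad\operatorname{avg}_{i,i'}|\langle c_i,c_{i'}\rangle|,\qquad\operatorname{avg}_i\|\Delta c_i\|^2\quad=\ O(\delta).\tag{9}$$

Let $\eta\in(0,1)$ be small, and fix $A\subseteq[N]$ with $|A|\ge\eta N$. For each row $\omega$, let $\nu_\omega$ be the empirical distribution of $(\sqrt H(Zc_i)_\omega)_{i\in A}$. Let $D_\omega$ be its $2$-Wasserstein distance from $\mathcal N(0,\sigma^2)$. We will show that
$$\operatorname{avg}_\omega D_\omega^2=O(\eta)\qquad\text{with probability at least }1-2e^{-MH}.\tag{10}$$

**Step 1: few rows are far from Gaussian.** There are $p\ge2$ and $0<\zeta<\eta$, depending only on $\eta$ and $B$, such that $D_\omega\le\eta$ whenever the first $p$ moments of the two laws agree to within $\zeta$. This follows from compactness of $[0,B]$, since convergence of all moments to those of a Gaussian implies Wasserstein convergence. Define
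$$T_\omega=\zeta^{-2}\sum_{k=1}^p\Big(\int x^k\,d\nu_\omega-\mathbb E(\sigma g)^k\Big)^2,$$
and call the row *bad* if $T_\omega\ge1$. The function $T_\omega$ is a nonnegative polynomial of degree at most $2p$ in row $\omega$.

The expectation of each square is an average, over $i,i'\in A$, of a polynomial in $(\|c_i\|^2,\|c_{i'}\|^2,\langle c_i,c_{i'}\rangle)$ that vanishes at $(\sigma^2,\sigma^2,0)$. So (9) gives $\mathbb ET_\omega\le C'\delta$, where $C'$ depends only on $\eta,d,r$.

Following Schmidt et al. (1995), consider the average of $\prod_{\omega\in S}T_\omega$ over all sets $S$ of $s=\lfloor\min(\alpha/(2p),\eta/2)H\rfloor$ rows. Its degree is at most $t$, so its expectation is at most $(C'\delta)^s$. If at least $\eta H$ rows are bad, its value is at least $(\eta/2)^s$. This event thus has probability at most $(2C'\delta/\eta)^s$, which is at most $e^{-MH}$ for small $\delta$.

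**Step 2: the bad rows have small second moments in total.** Let $\Sigma=\operatorname{avg}_{i\in A}c_ic_i^\top$ and
$$Q=\operatorname{avg}_\omega\int x^2\,d\nu_\omega=\operatorname{tr}(Z\Sigma Z^\top).$$
By (9), $\|\Sigma\|_F^2=O(\delta/\eta^2)$ and $|\operatorname{tr}\Sigma-\sigma^2|=O(\delta/\eta)$. The moment of $Q-\operatorname{tr}\Sigma$ of order $s'=2\lfloor\alpha H/4\rfloor$ is the same as under full independence. By the Hanson–Wright inequality, it is at most $(C\|\Sigma\|_F)^{s'}$. For small $\delta$, we conclude that $Q\le\sigma^2+\eta$ except with probability $e^{-MH}$.

When neither failure occurs, the good rows contribute at least $(1-\eta)(\sigma^2-\eta)$ to $Q$, so the bad rows contribute $O(\eta)$. We have $D_\omega\le\eta$ on good rows, and $D_\omega^2\le\int x^2d\nu_\omega+\sigma^2$ on all rows. This proves (10).

**Step 3: flatness.** By a union bound, (10) holds for all $A$ with $|A|\ge\eta N$ with the stated probability. Suppose also that $\|Z\|_2\le C_0$. For any $\Delta$ and $b$, put
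$$u=(Z+\Delta)\bar h+b,\qquad U_i=\phi(u+Zc_i),\qquad U=\phi(u+\sigma g/\sqrt H),$$
where $g$ is now standard Gaussian in $\mathbb R^H$.

In coordinate $\omega$, the mean and the root mean square of $(U_i)_{i\in A}$ differ from those of $U$ by at most $D_\omega/\sqrt H$, because $\phi$ is $1$-Lipschitz. Summing squares over $\omega$ gives
$$\big\|\operatorname{avg}_{i\in A}U_i-\mathbb EU\big\|=O(\sqrt\eta),\qquad\big|\operatorname{avg}_{i\in A}\|U_i\|^2-\mathbb E\|U\|^2\big|=O(\sqrt\eta).$$
Sets with $|A|<\eta N$ contribute only $O(\eta N)$, so $(U_i)$ is $O(\sqrt\eta)$-flat. By (9), the tuple in the statement is within $O(\sqrt\delta)$ of $(U_i)$. Choosing first $\eta$ and then $\delta$ small enough finishes the proof. ∎

For a fixed tuple of $N$ inputs, let $\mathcal T_k$ be the set of tuples of layer-$k$ activations produced by the networks in the enlarged ball. The set $\mathcal T_0$ contains only the input tuple, and $\mathcal T_k$ is determined by $Z_1,\dots,Z_k$. The next lemma uses the familiar projection onto leading principal directions, as in Shamir (2026).

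**Lemma B.4.** *If $\|Z_1\|_2,\dots,\|Z_k\|_2\le C_0$, then $\mathcal T_k$ contains an $\varepsilon$-net in $\|\cdot\|_N$ of size at most $e^{MH}$, where $M$ depends only on $\varepsilon,d,r$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. A layer is $(C_0+r)$-Lipschitz in its input, so we may replace that input by an element $h$ of a fine enough net of $\mathcal T_{k-1}$.

Let $P$ project onto the top $J$ eigenvectors of $\operatorname{avg}_ih_ih_i^\top$, or onto the whole space if its dimension is smaller. The other eigenvalues are at most $B^2/J$. So replacing $\Delta=W_k-Z_k$ by $\Delta P$ changes the output tuple by at most $rB/\sqrt J$. Choose $J$ so that this is a small fraction of $\varepsilon$.

The pair $(\Delta P,b_k)$ lies in a ball of radius $2r$ and dimension at most $(J+1)H$. At any fixed scale, this ball has a net of size exponential in $H$. This gives a cover of $\mathcal T_k$, and moving its centers into $\mathcal T_k$ at most doubles its radius. ∎

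*Proof of Theorem 5.1.* Choose $\delta_{d-1}$ small in terms of $\varepsilon$, and define $\delta_{d-2},\dots,\delta_0$ in turn. Given $\delta_k$, let $M_k$ be the exponent from Lemma B.4 for a net of $\mathcal T_{k-1}$ whose scale is a small constant times $\delta_k$. Let $\delta_{k-1}$ be the value from Lemma B.3 for accuracy $\delta_k/2$ and exponent $M_k+1$. None of these numbers depends on $N$, $m$ or $H$.

**Step 1: one flat tuple of inputs.** Consider a $\delta_0$-flat tuple of $N$ inputs. Condition on $Z_1,\dots,Z_{k-1}$. Suppose their spectral norms are at most $C_0$ and every tuple in $\mathcal T_{k-1}$ is $\delta_{k-1}$-flat. By Definition 3.1, Lemma B.3 applies to each element of the net. So, except with probability $2^{N+1}e^{-H}+H^{-2}$, we have $\|Z_k\|_2\le C_0$ and every tuple in $\mathcal T_k$ is $\delta_k$-flat.

By induction, with probability tending to $1$ as $H\to\infty$, every $h\in\mathcal T_{d-1}$ is $\delta_{d-1}$-flat and all spectral norms are at most $C_0$. This convergence is uniform over the input tuple and the initialization. On this event, write
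$$\sum_{i\le N}\xi_if(x_i)=W_d\sum_i\xi_i(h_i-\bar h)+(W_d\bar h+b_d)\sum_i\xi_i.$$
The first term is $O(\delta_{d-1}N)$ and the second is $O(|\sum_i\xi_i|)$. So the Rademacher complexity on the tuple is $O(\delta_{d-1}+N^{-1/2})$. Fix $N\ge6/\delta_0^2$ large enough that this is at most $\varepsilon/2$.

**Step 2: splitting the sample.** The inner products $\langle\tilde x_i,\tilde x_{i'}\rangle$ lie in $[-1,2]$. Divide this range into intervals of length at most $\delta_0^2/2$, and color each pair of indices by its interval. By Ramsey's theorem, we can repeatedly remove monochromatic $N$-tuples until at most $R=R(N,\delta_0)$ inputs remain.

Each such tuple is $\delta_0$-flat. To see this, put $a_i=\mathbf 1[i\in A]-|A|/N$. These numbers sum to zero, so we may subtract a common constant from all inner products when expanding the square below. This gives
$$\Big\|\sum_ia_i\tilde x_i\Big\|^2\le\delta_0^2N^2/2+3N\le\delta_0^2N^2.$$

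For large $H$, Markov's inequality and Proposition 3.2 give the following with probability at least $1-\varepsilon$: all spectral norms are at most $C_0$, and the event of Step 1 fails for at most an $\varepsilon/(4B)$ fraction of the tuples. The supremum of a sum is at most the sum of the suprema, so
$$\mathcal R(\mathcal Z,X)\le\varepsilon/2+\varepsilon/4+BR/m.$$
Taking $m_0=4BR/\varepsilon$ completes the proof. ∎

*Proof of Corollary 5.2.* If $\liminf t(H)/H>0$, apply Theorem 5.1. Otherwise, for each $m\ge2$ there are arbitrarily large $H$ with $H\ge C^mt(H)$, and Theorem 4.1(a) applies with $n=m$. ∎
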